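# Near-Optimal POMDP Policies as Multiplicity Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP can be written as a small multiplicity automaton. We ask the same question about the agent: how large must a multiplicity automaton be in order to act near-optimally in a POMDP?

Fix the discount factor, the accuracy and the number of actions, and let the observation set be arbitrary. A stochastic finite state controller for an $n$-state POMDP may need $2^{\Omega(n)}$ nodes. We show that every POMDP with $n$ states and rank $r$ has a near-optimal policy which is computed exactly by a multiplicity automaton of size $n^{\tilde O(\sqrt r)}$. In particular, size $2^{\tilde O(\sqrt n)}$ always suffices.

We also show that the square root is optimal. For every $\delta>0$ there is a fixed accuracy at which some two-action POMDPs require size $2^{\Omega(n^{1/2-\delta})}$.

## 1 Introduction

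An agent in a Partially Observable Markov Decision Process (POMDP) has to summarize its history, and the size of this summary is a basic measure of the difficulty of the task. Grid based methods discretize the belief states, and their size is exponential in the number of states $n$. Even-Dar et al. [2005] represented the POMDP as a multiplicity automaton of size $r\le n$, and used a barycentric spanner to obtain a grid with $2^{O(r\log r)}$ cells at fixed accuracy and discount. Smaller controllers are known when the observations are sufficiently informative (Golowich et al. [2022], Dobson et al. [2026]). Information theoretic lower bounds for finite state controllers were given by Kutay et al. [2026].

A policy is an object of the same kind as the environment, namely a function from action-observation strings to probabilities. It has its own Hankel matrix and its own minimal multiplicity automaton, whose size we call the *rank of the policy*. A policy of rank $k$ is executed by keeping $k$ numbers and updating them linearly. Finite state controllers are a special case, in which the weights are nonnegative. Policies of this form were considered by Wiewiora [2005], and Boularias and Chaib-draa [2009] compared them with finite state controllers in policy gradient methods. We know of no work that determines the rank needed for near-optimal behavior. One might hope that it is polynomial in $r$, or expect it to be exponential, as it is for controllers. We show that both guesses are wrong.

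Our first result (Theorem 6.1) is that, for a fixed discount factor, accuracy and number of actions, every POMDP has a near-optimal policy of rank
$$\exp\big(O(\sqrt r\,\log^2(2r)\,\log n)\big).$$
There is no assumption on the transitions or the observations. The bound is $2^{\tilde O(\sqrt n)}$ for all POMDPs, whereas controllers may need $2^{\Omega(n)}$ nodes (Proposition 7.5). It is smaller than the grid of Even-Dar et al. whenever $\log n=o(\sqrt r/\log r)$.

Our second result (Theorem 7.1) is that the exponent $1/2$ cannot be lowered. The hard instance asks the agent to locate a stationary target using sensors that give false alarms.

These results concern representation size, and we make no claim about running time. They are of interest for large observation sets, such as one noisy sensor per state, since for fixed parameters a lookup table has size polynomial in the number of observations. The constant in Theorem 6.1 is exponential in the effective horizon. Some dependence on the horizon is necessary (Proposition 7.6). We do not know whether the factor $\log n$ can be removed.

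The main difficulty is that Bayes' rule divides by the likelihood of the history, while a multiplicity automaton is linear. One can approximate the division by a polynomial. However, normalizing each observation separately determines a $t$-step likelihood only up to a factor of about $r^t$, which leads to degree $r^{t/2}$. Nor can unlikely histories be ignored, since the automaton must produce valid probabilities on all of them.

We instead apply a bounded polynomial to a random walk on the tree of hidden trajectories. The outcome is a probability distribution for every history. A barycentric spanner shows that the tree usually has electrical resistance $O(r)$, and then degree about $\sqrt r$ is enough to sample from the belief state.

Several ingredients are borrowed. The walk is of the type introduced by Sinclair and Jerrum [1989], and recently used for guided generation by Rohatgi et al. [2025]. The square root of the resistance comes from quantum walks (Belovs [2013], Montanaro [2018]), and the passage to low rank parallels the one for quantum protocols (see Buhrman and de Wolf [2001]). Our lower bound follows the polynomial method of Nisan and Szegedy [1994] and Razborov [2003]. The closest earlier bound is that of Bottesch et al. [2015], who showed that two-party quantum disjointness under product distributions has complexity $\tilde\Theta(n^{1/4})$. To reach the exponent $1/2$ we use the rank constraint at all time steps together.

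Section 2 gives the model and Section 3 defines the rank of a policy. Section 4 bounds likelihood ratios using a spanner. Section 5 builds a low rank sampler for belief states, and Section 6 turns it into a policy. Section 7 contains the lower bounds.

## 2 Model

### 2.1 Partially Observable Markov Decision Processes

A POMDP is given by:

- A set $S$ of $n\ge2$ states and an initial distribution $b_0$.
- A finite set $A$ of actions and a finite set $O$ of signals. Each signal includes an immediate reward in $[0,1]$.
- For each $\sigma=(a,o)$ in $\Sigma=A\times O$, a matrix $\mu_\sigma$. Here $\mu_\sigma(s,s')$ is the probability that action $a$ at state $s$ leads to state $s'$ and signal $o$.

For a word $w=\sigma_1\cdots\sigma_t$, let
$$\mathbf P(w|s)=(\mu_{\sigma_1}\cdots\mu_{\sigma_t}\mathbf 1)(s),\qquad \mathbf P(w)=\sum_s b_0(s)\mathbf P(w|s).$$
We write $h_i$ for the prefix of length $i$ of a history $h$. If $\mathbf P(h)>0$, then $b_h$ is the belief state after $h$, and $\mathbf P(w|h)=\mathbf P(hw)/\mathbf P(h)$. As in Even-Dar et al. [2005], the *rank* $r\le n$ of the POMDP is the dimension of the span of the functions $\mathbf P(\cdot|s)$, $s\in S$.

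A policy $\pi$ assigns a distribution $\pi(\cdot|h)$ over actions to every $h\in\Sigma^*$. Its return is the expected sum of rewards from $b_0$, where the reward at time $t=0,1,\dots$ is discounted by $\gamma^t$, with $0<\gamma<1$. It is $\epsilon$-optimal if its return is within $\epsilon$ of the best possible.

### 2.2 Sparse Sampling

The sparse sampling policy for an MDP, with depth $H$ and width $C$, builds a fresh look-ahead tree of depth $H$ at every step. The root is the current state, and each internal node receives $C$ independently sampled successors for each action. The policy evaluates the tree by backward induction, using sample averages, and plays a maximizing action at the root. Ties are broken in a fixed order.

**Theorem 2.1** (Kearns et al. [2002]) *For every $\gamma$, $\epsilon>0$ and $|A|$ there are $H$ and $C$ such that sparse sampling is $\epsilon$-optimal in every MDP with action set $A$ and rewards in $[0,1]$. The state space may be infinite.*

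We apply this to the MDP whose states are the histories of positive probability. The reward of a history is the one in its last signal, and zero for the empty history. This delays rewards by one step, which only multiplies all returns by $\gamma$. To sample a successor of $h$ under $a$, it suffices to draw $s$ from $b_h$ and then draw $o$ with probability $\mathbf P((a,o)|s)$. The chosen action depends only on the sampled signals, since the reward at the root is common to all actions.

## 3 Policies as Multiplicity Automata

**Definition 3.1** *A multiplicity automaton of size $k$ consists of real $k\times k$ matrices $X_\sigma$, $\sigma\in\Sigma$, a row vector $\alpha$ and a column vector $\beta$. It computes $f(\sigma_1\cdots\sigma_t)=\alpha X_{\sigma_1}\cdots X_{\sigma_t}\beta$.*

**Theorem 3.1** (Carlyle and Paz [1971], Fliess [1974]) *The smallest automaton computing a nonzero function $f:\Sigma^*\to\mathbb R$ has size equal to the rank of the Hankel matrix $(f(xy))_{x,y\in\Sigma^*}$.*

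**Definition 3.2** *The series of a policy $\pi$ is $f_\pi(h)=\prod_{i=1}^t\pi(a_i|h_{i-1})$, where $h=(a_1,o_1)\cdots(a_t,o_t)$. The rank of $\pi$ is the rank of the Hankel matrix of $f_\pi$.*

An automaton for $f_\pi$ is enough to execute $\pi$, because $\pi(a|h)=f_\pi(h\,(a,o))/f_\pi(h)$ for any signal $o$ whenever $f_\pi(h)>0$.

A stochastic finite state controller at node $i$ plays $a$ with probability $\psi(a|i)$, and moves to node $j$ with probability $\chi(j|i,a,o)$. Taking $X_{a,o}(i,j)=\psi(a|i)\chi(j|i,a,o)$ shows that its rank is at most its number of nodes.

The rank can be much smaller. In the *recall POMDP*, the hidden state holds a uniform index $i\in[N]$, a uniform bit $c$ and a clock. The first signal is a uniform string $x\in\{0,1\}^N$ with $x_i=c$, and the second signal is $i$. The third action earns reward 1 if it equals $c$, and the process then enters a sink. There are no other rewards, and there are $6N+1$ states. The policy that answers $x_i$ has rank $N+O(1)$, since $x_i$ and $1-x_i$ are linear in $(1,x_1,\dots,x_N)$. We will see that a controller needs $2^{\Omega(N)}$ nodes.

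## 4 Spanners and Typical Histories

We use the following form of the barycentric spanner, both for the environment and for policies.

**Lemma 4.1** (see Awerbuch and Kleinberg [2004]) *A finite family of real vectors spanning a space of dimension $k$ contains $k$ members such that every member is a combination of them with coefficients in $[-1,1]$.*

**Proof:** Choose $k$ members whose determinant, in any coordinates on the span, has maximal absolute value. Then apply Cramer's rule. □

**Definition 4.1** *Let $K\ge1$. A history $h=\sigma_1\cdots\sigma_t$ is $K$-typical if $\mathbf P(h)>0$ and, for all $0\le i<l\le t$, the word $w=\sigma_{i+1}\cdots\sigma_l$ satisfies*
$$\max_s\mathbf P(w|s)\le K\,\mathbf P(w|h_i).$$

**Lemma 4.2** *Under any policy, the history of a given length $t\le L$ is $K$-typical with probability at least $1-L^2r/K$.*

**Proof:** By Lemma 4.1 there is a set $S'$ of $r$ states such that $\max_s\mathbf P(w|s)\le\sum_{s\in S'}\mathbf P(w|s)$ for all $w$. Fix $i<l$ and condition on $h_i$. Let $f$ be the series of the policy that continues from $h_i$. The next $l-i$ symbols equal $w$ with probability $f(w)\mathbf P(w|h_i)$, so
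$$E\left[\frac{\max_s\mathbf P(w|s)}{\mathbf P(w|h_i)}\right]\le\sum_{s\in S'}\ \sum_{w\in\Sigma^{l-i}}f(w)\mathbf P(w|s)=r.$$
Apply Markov's inequality and a union bound over the at most $L^2$ pairs $(i,l)$. □

## 5 A Low Rank Sampler

In this section we show how to sample approximately from $b_h$ using a few random experiments, called trials, whose probabilities have low rank as functions of $h$.

### 5.1 The Trajectory Tree

Fix positive integers $D$ and $\kappa$, and let $Z=\{1,2,4,\dots,2^\kappa\}$. Let $\bar P(\sigma)=\max_s\mathbf P(\sigma|s)$, or 1 if this maximum is zero. Given a word $h=\sigma_1\cdots\sigma_t$ with $t\ge1$ and *scales* $z\in Z^t$, put
$$\nu_i=\frac{z_i}{\bar P(\sigma_i)}\,\mu_{\sigma_i}.$$

The trajectory tree has a root $\rho$, followed by levels $0,\dots,t$. Level $i$ consists of the sequences $v=(s_0,\dots,s_i)$ for which
$$c(v)=b_0(s_0)\,\nu_1(s_0,s_1)\cdots\nu_i(s_{i-1},s_i)>0.$$
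The parent of $v$ is obtained by deleting its last state, and the edge between them has weight $c(v)$. The total weight of level $i$ is
$$W_i=\mathbf P(h_i)\prod_{l\le i}\frac{z_l}{\bar P(\sigma_l)}.\tag{1}$$
Let $W=W_0+\dots+W_t$, and note that $W\ge W_0=1$.

Let $d(v)$ be the total weight of the edges at $v$. Thus $d(\rho)=1$ and $\sum_vd(v)=2W$. Let $\Gamma$ be the transition matrix of the random walk that chooses edges in proportion to their weights. The matrix $J(v,v')=\sqrt{d(v)/d(v')}\,\Gamma(v,v')$ is symmetric, and its eigenvalues lie in $[-1,1]$.

Let $g$ be the polynomial of degree $D$ defined by
$$g(\cos\phi)=\frac{1+2\sum_{i=1}^D\cos i\phi}{2D+1}=\frac{\sin((D+\frac12)\phi)}{(2D+1)\sin(\phi/2)}.$$
These two expressions show that $g(1)=1$ and that, for $-1\le\lambda<1$,
$$|g(\lambda)|\le1,\qquad g(\lambda)^2\le\frac1{2D^2(1-\lambda)}.\tag{2}$$

**Definition 5.1** *Let $e$ be the indicator vector of $\rho$, and let $\Pi_s$ be the coordinate projection onto the level $t$ vertices that end in $s$. A trial on $(h,z)$ returns $s$ with probability $\|\Pi_s\,g(J)e\|^2$, and fails with the remaining probability.*

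By (2) we have $\|g(J)e\|\le1$. Hence the trial is well defined for every word and all scales, even if $\mathbf P(h)=0$.

### 5.2 The Rank and Accuracy of a Trial

We first show that a trial depends on any prefix of its input only through a small space of functions.

**Lemma 5.1** *For every $j\ge0$ there is a space $E_j$ of functions on $\Sigma^j$, containing the constants, with*
$$\dim E_j\le1+j\,|Z|^j(n+2)^{2D}$$
*and the following property. Fix a word $y$, a length $1\le t\le j+|y|$, scales $z\in Z^t$ and an outcome. Then the probability of this outcome in a trial on $((xy)_t,z)$, as a function of $x\in\Sigma^j$, belongs to $E_j$.*

**Proof:** The case $j=0$ is trivial. Suppose first that $t\ge j\ge1$. The probability of returning $s$ is
$$e^\top g(J)\Pi_s\,g(J)e=e^\top g(\Gamma)\Pi_s\,g(\Gamma)e.$$
This is a fixed linear combination of the numbers $e^\top\Gamma^p\Pi_s\Gamma^qe$ with $p,q\le D$. Each of them is the probability that the walk from $\rho$ is at a level $t$ vertex ending in $s$ at time $p$, and is back at $\rho$ at time $p+q$.

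From $\rho$ the walk moves according to $b_0$. From a level $i$ vertex ending in $s'$, it moves to the parent with probability proportional to 1, and appends $s''$ with probability proportional to $\nu_{i+1}(s',s'')$. Here $\nu_{t+1}=0$. These rules make sense on the tree of all sequences, and they never lead to a vertex with $c(v)=0$. We may therefore use that tree for every $x$. Steps out of the root and out of levels $i<j$ depend only on $x$ and $z_1,\dots,z_j$. Steps out of levels $i\ge j$ do not depend on $x$.

Define the *itinerary* of a closed walk by writing one symbol after each step. The symbol is $s_j$ if the current vertex is $(s_0,\dots,s_i)$ with $i\ge j$, and is $*$ otherwise. There are at most $\sum_{l\le2D}(n+1)^l\le(n+2)^{2D}$ itineraries.

A maximal run of symbols other than $*$ is a visit to the subtree of one level $j$ vertex $v$. The visit starts at $v$ and ends with a step from $v$ to its parent. The total weight of the visits of a given duration depends on $v$ only through its last state, and does not depend on $x$. The same holds when the condition at time $p$ is imposed on the visit containing that time. If no visit contains time $p$, the itinerary contributes zero.

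It follows that the walks with itinerary $I$ contribute a constant, independent of $x$, times a function $G_I(x)$. This function is the total weight of the remaining steps, summed over the ways of entering level $j$ at the times and states prescribed by $I$. It depends on $z_1,\dots,z_j$, but not on $y$, $t$, $p$, $s$ or the other scales. These functions span a space $\mathcal G_j$ of dimension at most $|Z|^j(n+2)^{2D}$.

If $t<j$, the same argument places the probability in $\mathcal G_t$, regarded as a space of functions of the first $t$ symbols of $x$. Let $E_j$ be spanned by the constants and $\mathcal G_1,\dots,\mathcal G_j$. It also contains the failure probability, which is one minus the sum of the others. □

Next we compare a trial with an *ideal trial*, which returns $s$ with probability $W_t\,b_h(s)/(4W^2)$ and otherwise fails.

**Lemma 5.2** *Let $h$ be $K$-typical of length $t\le L$. Suppose that $W_i\ge\xi$ for all $i<t$, where $0<\xi\le1$. Then the trial on $(h,z)$ is within total variation distance $2\sqrt{LK/\xi}\,/D$ of the ideal trial.*

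**Proof:** The tree is connected, so 1 is a simple eigenvalue of $J$. Its unit eigenvector is $u(v)=\sqrt{d(v)/2W}$. Write $e=e_0+e_\perp$, where $e_0=\langle e,u\rangle u$. On level $t$ we have $e_0(v)^2=c(v)/(4W^2)$, so the ideal probability of $s$ is $\|\Pi_se_0\|^2$. Since $g(J)e=e_0+g(J)e_\perp$, the Cauchy-Schwarz inequality bounds the distance by
$$\sum_v\big|(g(J)e)(v)^2-e_0(v)^2\big|\le2\|g(J)e_\perp\|.$$
By (2), $\|g(J)e_\perp\|^2\le\mathcal E/(2D^2)$, where
$$\mathcal E=\langle e_\perp,(I-J)^{-1}e_\perp\rangle=\max_f\big(2\langle e_\perp,f\rangle-\langle f,(I-J)f\rangle\big)$$
and the inverse is taken on the orthogonal complement of $u$. It remains to prove that $\mathcal E\le2LK/\xi$.

Write $f(v)=\sqrt{d(v)}\,\varphi(v)$. For $v\ne\rho$, let $\Delta(v)=\varphi(\text{parent of }v)-\varphi(v)$, and let $\tau(v)$ be the sum of $d(v')/2W$ over the subtree of $v$. Then
$$\langle f,(I-J)f\rangle=\sum_{v\neq\rho} c(v)\Delta(v)^2,$$
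$$\langle e_\perp,f\rangle=\varphi(\rho)-\sum_v\frac{d(v)}{2W}\varphi(v)=\sum_{v\ne\rho}\tau(v)\Delta(v).$$
Maximizing over each $\Delta(v)$ gives $\mathcal E=\sum_{v\ne\rho}\tau(v)^2/c(v)$.

Let $v$ be on level $i<t$ and end in $s$. For $l\ge i$, put $w=\sigma_{i+1}\cdots\sigma_l$. By (1) and typicality, the level $l$ vertices in the subtree of $v$ have total weight
$$c(v)\,\frac{\mathbf P(w|s)}{\mathbf P(w|h_i)}\,\frac{W_l}{W_i}\le c(v)\,\frac{KW_l}{\xi}.$$
The sum of $d$ over a subtree is at most twice the sum of $c$. Hence $\tau(v)\le Kc(v)/\xi$. On level $t$ we have $\tau(v)=c(v)/2W\le c(v)$. Finally, $\tau$ sums to at most 1 on every level, so $\mathcal E\le tK/\xi+1\le2LK/\xi$. □

### 5.3 Finding the Scales

Good scales keep every $W_i$ neither too small nor too large. They depend on the history, so we find them by doubling, using the trials themselves. Given $L\ge1$, $K\ge1$ and $0<\eta<1$, set
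$$M=\lceil8(L+1)^2\ln(3L/\eta)\rceil,\qquad \xi=\frac{\eta}{3LM},\qquad \kappa=\lceil\log_2(K/\xi)\rceil,$$
$$Q=L(\kappa+1)M,\qquad D=\big\lceil6Q\sqrt{LK/\xi}\,/\eta\big\rceil.$$

---

**Input**: A word $h$ of length $t\le L$

**Output**: A state

1. If $t=0$, return a sample from $b_0$.
2. For $i=1,\dots,t$, perform stage $i$:
   - For $z_i=1,2,4,\dots,2^\kappa$ in turn, run $M$ independent trials on $(h_i,(z_1,\dots,z_i))$.
   - At the first success, keep the current $z_i$ and end the stage.
   - If all trials of the stage fail, halt and return a fixed state.
3. Return the state produced by the successful trial of stage $t$.

**Algorithm 1**: Sampling from the belief state

---

**Lemma 5.3** *Algorithm 1 runs at most $Q$ trials. If $h$ is $K$-typical, its output is within total variation distance $\eta$ of $b_h$.*

**Proof:** The first claim is immediate. For the second, suppose first that the trials are ideal. Call stage $i$ good if it ends with a success and $W_i\in[\xi,1]$, and assume that the earlier stages were good. By (1),
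$$W_i=z_i\,W_{i-1}\,\mathbf P(\sigma_i|h_{i-1})/\bar P(\sigma_i).$$
This is at most 1 for $z_i=1$, and at least $2^\kappa\xi/K\ge1$ for $z_i=2^\kappa$. So some scale gives $W_i\in(1/2,1]$. At that scale a trial succeeds with probability at least $1/(8(L+1)^2)$, and all $M$ trials fail with probability at most $\eta/(3L)$.

At any scale, a trial succeeds with probability at most $W_i/4$. Summing a geometric series, the probability of a success while $W_i<\xi$ is at most $M\xi/2\le\eta/(3L)$.

Therefore all stages are good with probability at least $1-2\eta/3$. Given this event, the output has law $b_h$.

Now couple the real trials with the ideal ones. While the two runs agree and all completed stages are good, Lemma 5.2 applies, so the next outcomes differ with probability at most $\eta/(3Q)$. This adds at most $\eta/3$. □

## 6 The Policy

### 6.1 The Algorithm

Let $0<\epsilon<1$. Choose $H$ and $C$ so that sparse sampling on histories is $\epsilon/3$-optimal in the POMDP. Choose $T$ with $\gamma^T/(1-\gamma)\le\epsilon/3$. Let $B$ be the total number of successors sampled in $T$ look-ahead trees. Run Algorithm 1 with
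$$L=T+H,\qquad \eta=\frac{\epsilon(1-\gamma)}{6B},\qquad K=\frac{L^2r}{\eta}.$$

---

**Input**: The current history $h$

**Output**: An action

1. If $|h|\ge T$, return a fixed action.
2. Build a fresh look-ahead tree at $h$. To sample a successor of a node $h'$ under $a$, obtain $s$ from a new run of Algorithm 1 on $h'$, and draw $o$ with probability $\mathbf P((a,o)|s)$.
3. Return the action that sparse sampling selects for this tree.

**Algorithm 2**: A low rank policy

---

**Theorem 6.1** *For every $\gamma$, $\epsilon$ and $|A|$ there is a constant $C_0$ such that, in every POMDP with $n$ states and rank $r$, Algorithm 2 defines an $\epsilon$-optimal policy whose series is computed exactly by a multiplicity automaton of size at most*
$$n^{C_0\sqrt r\,\log^2(2r)}.$$

### 6.2 Algorithm Analysis

We bound the loss of the policy first, and then its rank.

**Lemma 6.2** *The policy of Algorithm 2 is $\epsilon$-optimal.*

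**Proof:** Let $\pi'$ be the same procedure with exact samples from the belief states. It agrees with sparse sampling for $T$ steps, so it is $2\epsilon/3$-optimal.

Consider one of the $B$ sampling calls of $\pi'$, specified by a time and a position in the tree. Its input is distributed as a history generated by following $\pi'$ up to that time and then playing a fixed sequence of actions. By Lemma 4.2, this input is $K$-typical with probability at least $1-\eta$.

Couple Algorithm 2 with $\pi'$. By Lemma 5.3, the first disagreement occurs at any given call with probability at most $2\eta$. The returns therefore differ by at most $2B\eta/(1-\gamma)=\epsilon/3$. □

**Lemma 6.3** *The policy $\pi$ of Algorithm 2 has rank at most $1+\sum_{j<T}(\dim E_j)^{BQ}$.*

**Proof:** The rows of the Hankel matrix indexed by words of length at least $T$ are all multiples of one row. Fix $j<T$ and a word $y$, and let $x$ range over $\Sigma^j$. Each step uses fresh randomness, so
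$$f_\pi(xy)=f_\pi(x)\,R_y(x).$$
Here $R_y(x)$ is the probability that independent runs of Algorithm 2 on $x,xy_1,\dots,xy_{|y|-1}$ return the actions of $y$.

Expand $R_y(x)$ as a sum over the records of all random outcomes in these runs. The runs use $x$ only through trials. Thus $y$ and the record determine, independently of $x$, the actions returned and the scales and length of every trial. They also determine the word that follows $x$ in the input of each trial, if that input extends $x$.

Given the sampled states, the probabilities of the sampled signals do not depend on $x$. By Lemma 5.1, the probability of a record is therefore a constant times a product of at most $BQ$ functions in $E_j$. Since $E_j$ contains the constants, all such products lie in one space of dimension at most $(\dim E_j)^{BQ}$. This space does not depend on $y$.

Multiplying row $x$ by $f_\pi(x)$ does not increase the rank. So the rows indexed by $\Sigma^j$ have rank at most $(\dim E_j)^{BQ}$, and we sum over $j$. □

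**Proof of Theorem 6.1:** The quantities $T,B,L,\eta,M,\xi$ depend only on $\gamma$, $\epsilon$ and $|A|$. Hence $K=O(r)$, both $\kappa$ and $Q$ are $O(\log 2r)$, and $D=O(\sqrt r\log 2r)$. Lemma 5.1 gives $\log\dim E_j=O(D\log n)$ for $j<T$. By Lemma 6.3, the logarithm of the rank is $O(QD\log n)$. The theorem follows from Lemma 6.2 and Theorem 3.1. □

## 7 Lower Bounds

### 7.1 The Square Root Is Optimal

**Theorem 7.1** *Fix $\gamma\in(0,1)$ and an integer $m\ge2$, and let $\epsilon=\gamma^m/8$. There is $c_m>0$ such that, for every sufficiently large even $N$, there is a POMDP with two actions and $(m+1)N+1$ states in which every $\epsilon$-optimal policy has rank at least*
$$\exp\big(c_mN^{1/2-1/(2m)}\big).$$

Since $r\le n=O(N)$ here, $\sqrt r$ cannot be replaced in Theorem 6.1 by $r^{1/2-\delta}$ for any $\delta>0$.

The POMDP hides a uniform target $i\in[N]$ and has a clock. Each of the first $m$ steps produces a signal in $\{0,1\}^N$, regardless of the action. Bit $i$ equals 1, and the other bits are independently 1 with probability
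$$q=(8N)^{-1/m}.$$
The set $[N]$ is split into equal halves $I_+$ and $I_-$. The next action, $+$ or $-$, earns reward 1 if it names the half containing $i$. The process then enters a sink, and there are no other rewards.

We regard the signals $x_1,\dots,x_m$ as the rows of an $m\times N$ array. The proof uses two lemmas. The first decomposes a low rank policy into bounded products.

**Lemma 7.2** *Let $p(x_1,\dots,x_m)$ be a function on a finite product set with values in $[-1,1]$. Suppose that for every $j<m$ it has rank at most $k$ as a matrix with rows $(x_1,\dots,x_j)$ and columns $(x_{j+1},\dots,x_m)$. Then $p$ is a sum of at most $k^{m-1}$ products $u_1(x_1)\cdots u_m(x_m)$ with all $|u_j|\le1$.*

**Proof:** The case $m=1$ is trivial. Otherwise, Lemma 4.1 gives at most $k$ points $x^{(l)}$ with
$$p(x_1,\cdot)=\sum_l\alpha_l(x_1)\,p(x^{(l)},\cdot),\qquad|\alpha_l|\le1.$$
Each $p(x^{(l)},\cdot)$ satisfies the hypothesis with $m-1$ variables, so induction applies. □

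For $I\subseteq[N]$ and $\theta\in[0,1]$, define a random array with independent columns as follows. With probability $\theta$, a column in $I$ consists of $m$ copies of a single Bernoulli$(q)$ bit. Otherwise it consists of independent Bernoulli$(q)$ bits, as do all columns outside $I$. Denote expectation by $E_\theta$. It is a polynomial in $\theta$, and so it is also defined for complex $\theta$.

The second lemma bounds this polynomial on a disc. The contraction in its proof is a complex version of a standard estimate for the noise operator (see O'Donnell [2014], Chapter 10).

**Lemma 7.3** *There is $\theta_0\in(0,1]$, depending only on $m$, such that*
$$|E_\theta[u_1(x_1)\cdots u_m(x_m)]|\le1$$
*for all functions $u_j:\{0,1\}^N\to[-1,1]$ and all complex $\theta$ with $|\theta|\le\theta_0$.*

**Proof:** For complex $a$ and $v$, let $\psi(a,v)=|a|^{m-2}|v|^2+|v|^m$. There are constants $0<c'\le c''$, depending only on $m$, such that
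$$c'\psi(a,v)\le|a+v|^m-|a|^m-m|a|^{m-2}\mathrm{Re}(\bar av)\le c''\psi(a,v).$$
Indeed, the case $a=0$ is clear, and otherwise we may scale to $a=1$. The middle expression is then positive for $v\ne0$ by strict convexity. It is of order $|v|^2$ near zero and of order $|v|^m$ near infinity.

Let $c=\sqrt{c'/c''}$. If $V$ is a complex random variable of mean zero and $|\omega|\le c$, then
$$E|a+\omega V|^m\le|a|^m+c''c^2E\psi(a,V)\le E|a+V|^m.$$
Thus $U_\omega u=Eu+\omega(u-Eu)$ is a contraction in $L_m$ on complex functions of one Bernoulli$(q)$ bit. Applying this one coordinate at a time, $U=U_{\omega_1}\otimes\cdots\otimes U_{\omega_N}$ is a contraction in $L_m$ whenever all $|\omega_i|\le c$.

Set $\theta_0=c^m/(2m)$ and let $|\theta|\le\theta_0$. Let $\omega=ce^{\mathrm i\phi}$, where $\phi$ has density
$$1+2\,\mathrm{Re}\sum_{l=1}^m\theta c^{-l}e^{-\mathrm il\phi}$$
with respect to the uniform distribution on $[0,2\pi)$. This density is nonnegative, and $E\omega^l=\theta$ for $l=1,\dots,m$. Take independent copies $\omega_i$ for $i\in I$, and $\omega_i=0$ for $i\notin I$. We claim that
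$$E_\theta\prod_ju_j(x_j)=E_{\omega_1,\dots,\omega_N}\,E_x\prod_j(Uu_j)(x),\tag{3}$$
where $x$ is a single row of independent Bernoulli$(q)$ bits.

Both sides are multilinear in the $u_j$, and they factor over coordinates when the $u_j$ do. So it suffices to check one coordinate. Write $u_j=a_j+v_j$ with $Ev_j=0$. Outside $I$, both sides equal $\prod_ja_j$. Inside $I$, expanding the right side gives
$$\prod_ja_j+\theta\sum_{\emptyset\ne Y\subseteq[m]}\ \prod_{j\notin Y}a_j\ E\prod_{j\in Y}v_j=(1-\theta)\prod_ja_j+\theta\,E_x\prod_ju_j(x),$$
which is the left side. This proves (3). By Hölder's inequality, the inner expectation in (3) has modulus at most $\prod_j\|Uu_j\|_m\le1$. □

**Proof of Theorem 7.1:** With probability at least $1-Nq^m=7/8$, the target is the only column of ones. An $\epsilon$-optimal policy therefore answers correctly with probability at least $3/4$.

Let such a policy have rank $k$, and let $p(x_1,\dots,x_m)\in[0,1]$ be its probability of answering $+$. In terms of its automaton, for any signal $o$,
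$$p(x_1,\dots,x_m)=\alpha\Big(\sum_aX_{a,x_1}\Big)\cdots\Big(\sum_aX_{a,x_m}\Big)X_{+,o}\,\beta,$$
so Lemma 7.2 applies.

Let $\bar p$ be the mean of $p$ on an array of independent Bernoulli$(q)$ bits. Let $p_i^1$ and $p_i^0$ be its means when column $i$ is replaced by ones and by zeros, respectively. The averages of $p_i^1$ over $I_+$ and over $I_-$ differ by at least $1/2$. Hence one of the halves, call it $I$, satisfies
$$\Big|\sum_{i\in I}(p_i^1-\bar p)\Big|\ge\frac N8.$$
For this $I$, let $F(\theta)=E_\theta\,p$. Then
$$F'(0)=q\sum_{i\in I}(p_i^1-\bar p)+(1-q)\sum_{i\in I}(p_i^0-\bar p).$$
To bound the last sum, let $V$ count the zero columns in $I$, and let $\tau=(1-q)^m$. For large $N$ we have $\tau\ge1-mq\ge1/2$. The sum equals $E_0[p\,(V-E_0V)]/\tau$, and its absolute value is at most $\sqrt{|I|\tau(1-\tau)}/\tau\le\sqrt{Nmq}$. Since $Nq\to\infty$, for large $N$ we obtain
$$|F'(0)|\ge Nq/8-\sqrt{Nmq}\ge Nq/16.\tag{4}$$

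On the other hand, $0\le F\le1$ on $[0,1]$, and Lemmas 7.2 and 7.3 give $|F|\le k^{m-1}$ on the disc $|\theta|\le\theta_0$. By Cauchy's estimate, the $l$th Taylor coefficient of $F$ has modulus at most $k^{m-1}\theta_0^{-l}$. Truncate the Taylor series at degree $d=\lceil(m-1)\log_2k\rceil+1$. On $[0,\theta_0/2]$ this changes $F$ by at most $k^{m-1}2^{-d}\le1$, so the truncation is bounded by 2 there.

Markov's inequality for polynomials states that a polynomial of degree $d$, bounded by $b$ on an interval of length $\ell$, has derivative at most $2bd^2/\ell$ in absolute value on that interval. Thus $|F'(0)|\le8d^2/\theta_0$. Together with (4), this gives $d^2\ge\theta_0Nq/128$, and the theorem follows. □

### 7.2 Finite State Controllers and Long Horizons

Finally, we show that Theorem 6.1 fails for finite state controllers, and also for multiplicity automata when the horizon grows with $n$. The first of these facts is the standard one-way bound for the index function (Kremer et al. [1999]). Both follow from one more use of the spanner.

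**Lemma 7.4** *Let $\Phi$ be a stochastic matrix on $\{0,1\}^N$. Draw $x$ uniformly and $\hat x$ from $\Phi(x,\cdot)$. If their expected Hamming distance is at most $N/8$, then $\Phi$ has rank at least $e^{N/8}/2$.*

**Proof:** The distance is at most $N/4$ with probability at least $1/2$. If the rank is $k$, Lemma 4.1 gives $\sum_{\hat x}\max_x\Phi(x,\hat x)\le k$. By Hoeffding's inequality, each $\hat x$ is within distance $N/4$ of at most an $e^{-N/8}$ fraction of the strings $x$. Hence $1/2\le ke^{-N/8}$. □

**Proposition 7.5** *Every $\gamma^2/8$-optimal stochastic finite state controller for the recall POMDP has at least $e^{N/8}/2$ nodes.*

**Proof:** The string $x$ is uniform and independent of $i$, and the controller errs with probability at most $1/8$. From the node reached after the signal $x$, simulate the controller separately for each value of the second signal $i$, and let $\hat x_i$ be its answer. The resulting matrix $\Phi$ factors through the set of nodes. Apply Lemma 7.4. □

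**Proposition 7.6** *For $N\ge2$ and $\gamma=1-1/N$, there is a POMDP with two actions and $4N+1$ states in which every $1/32$-optimal policy has rank at least $e^{N/8}/2$.*

**Proof:** Begin as in the recall POMDP, with the signal $x$ at time 0. The hidden index then counts down while blank signals are emitted. The action at time $i$ earns reward 1 if it equals $c$, and the process then enters a sink.

Feed a policy the signal $x$ followed by blanks, and let $\hat x_i$ be its action at time $i$. Its loss is $\frac1N\sum_i\gamma^i\Pr[\hat x_i\ne x_i]$. Since $\gamma^i\ge1/4$, a loss of at most $1/32$ implies expected distance at most $N/8$. The matrix $\Phi$ is obtained from a submatrix of the policy's Hankel matrix by summing rows over the action at time 0. So its rank is at most that of the policy, and Lemma 7.4 applies. □

## References

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

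A. Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.

R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. arXiv:1508.05189, 2015.

A. Boularias and B. Chaib-draa. Predictive representations for policy gradient in POMDPs. *ICML*, 2009.

H. Buhrman and R. de Wolf. Communication complexity lower bounds by polynomials. *CCC*, 2001.

J. W. Carlyle and A. Paz. Realizations by stochastic finite automata. *J. Comput. Syst. Sci.*, 1971.

O. Dobson, V. Jog, and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Planning in POMDPs using multiplicity automata. *UAI*, 2005. arXiv:1207.1388.

M. Fliess. Matrices de Hankel. *J. Math. Pures Appl.*, 1974.

N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

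M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.

A. Montanaro. Quantum-walk speedup of backtracking algorithms. *Theory of Computing*, 2018.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.

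A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

E. Wiewiora. Learning predictive representations from a history. *ICML*, 2005.
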